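# Tight Limits of Robust Learning for Smoothed Online Convex Optimization with Out-of-Order Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much untrusted machine learning (ML) predictions can help in Smoothed Online Convex Optimization (SOCO) with multi-step nonlinear switching costs and arbitrarily ordered delayed feedback, the model of Li, Yang, Wierman and Ren. For every arrival schedule, we identify the best consistency compatible with finite robustness, up to a constant, and attain it with order-optimal robustness. If the optimal competitive ratio is $R$, this consistency is $\Omega(R^{2/3})$, and we construct schedules on which it is $\Theta(R^{2/3})$. The gain disappears if the feedback is in order, the memory is single-step, or the memory is affine. We also construct schedules on which predictions offer a polynomial gain, yet every algorithm that is $(1+\lambda)$-competitive against a natural order-optimal expert gains only a constant factor.

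## 1 Introduction

In *Smoothed Online Convex Optimization (SOCO)*, an agent pays a hitting cost for each action and a switching cost that ties it to earlier actions. Competitive algorithms are known for squared switching costs [2], multi-step memory [3], and nonlinear memory with a fixed delay [4]. An ML-augmented algorithm also receives a predicted action in each round. Its *consistency* is its competitive ratio when the predictions are optimal, and its *robustness* is its competitive ratio when they are arbitrary.

Li, Yang, Wierman and Ren [1] gave the first such algorithm, RCL, with a robustness guarantee under both delay and multi-step nonlinear memory. Their model lets contexts arrive in any order, or never. RCL uses reservation costs to stay $(1+\lambda)$-competitive against an expert algorithm. The authors ask about alternative reservation costs and about the optimality of their tradeoff.

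The existing evidence suggests that there is little to gain. For the ordinary squared switching cost, finite robustness already rules out nontrivial consistency [5]. Moreover, [1] bounds the competitive ratio of a general schedule by treating every context as maximally delayed, so arrival order plays no role in that bound. We show that arrival order changes the answer.

**Contributions.** We associate with each schedule a matrix norm $h$, its *pending gain*. Let $R^\ast$ be the optimal competitive ratio, and let $C^\ast$ be the best consistency of a finitely robust algorithm. Both are worst cases over switching costs with given Lipschitz constants.

First, every schedule satisfies
$$C^\ast=\Theta(h^2),\qquad \Omega(h^2)\le R^\ast\le O(h^3).$$
Hence predictions can never reduce the ratio below order $(R^\ast)^{2/3}$. A new algorithm, Hindsight-Audited Learning (HAL), attains consistency $O(C^\ast)$ and robustness $O(R^\ast)$ together (Corollary 4.3).

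Second, the exponent $2/3$ is tight. With two-step memory, delay $q$ on even rounds and delay $\Theta(\log q)$ on odd rounds, we obtain $R^\ast=\Theta(q^3)$ and $C^\ast=\Theta(q^2)$ (Theorem 5.1). This separation needs out-of-order feedback, multi-step memory and nonlinearity at once (Proposition 4.4).

Third, the guarantee on which RCL is built can forfeit the entire gain. On a second family of schedules, $R^\ast=\Theta(h^3/\log h)$. There, $(1+\lambda)$-competitiveness against an order-optimal expert forces consistency $\Omega(R^\ast)$ until $\lambda$ reaches order $h^2$, and this threshold is sharp (Theorem 5.2). No choice of reservation cost avoids the loss. On the same schedules, for fixed $\lambda\in(0,1]$, HAL has consistency $O(h^2/\lambda)$ and robustness within a factor $1+\lambda+o(1)$ of the expert's competitive ratio.

## 2 Related Work

Without predictions, ROBD is optimal for squared switching costs [2] and extends to linear memory [3]. Pan et al. [4] introduced iROBD for nonlinear memory and a common delay $q$. Its ratio is exponential in $q$, and they prove that exponential growth is necessary. Variable delays are well studied for regret [9, 10]. We know of no earlier competitive bounds for this model that depend on the arrival order.

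With metric switching costs, predictions can be combined with a competitive expert [6, 7]. With squared switching costs, the closest results are the impossibility theorem of Rutten et al. [5] and the bounds of [1]. The known ways around the impossibility add assumptions or additive terms. Corollary 4.1.1 of [1] assumes a bounded action set and a positive lower bound on each switching cost of the expert. Zhang et al. [8] combine two experts on a bounded domain without delay, at additive costs $O(1)$ and $O(\sqrt{T\log T})$. Our robustness and consistency bounds are purely multiplicative and need neither assumption.

We borrow several techniques. Forcing an algorithm to stand still by means of a zero-cost instance is the device of [2, 3, 5]. Our expert adapts the forward simulation of iROBD to arbitrary arrivals, and combining algorithms by doubling goes back to [11]. The cubic upper bound uses the exponential weighting of Combes and Thomas [12], and the affine case uses Arveson's distance formula [13].

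## 3 Model and Preliminaries

In rounds $t=1,\dots,T$, the agent chooses $x_t\in\mathbb R^n$, starting from given actions $x_{1-p:0}$. Its total cost is
$$\mathrm{cost}(x)=\sum_{t=1}^T\Big(f(x_t,y_t)+\tfrac12\|x_t-\delta(x_{t-p:t-1})\|^2\Big),$$
where $y_t$ is a context and $\delta$ is known. The offline minimum is $\mathrm{OPT}$.

**Assumption 1.** Each $f(\cdot,y_t)$ is non-negative, $m$-strongly convex and $\beta$-smooth, with $0<m\le\beta$.

**Assumption 2.** The map $\delta$ is $L_i$-Lipschitz in $x_{t-i}$ for $i=1,\dots,p$.

We call $L=(L_1,\dots,L_p)$ the *profile*, and set $\alpha=1+\sum_iL_i$. Let $v_t$ minimize $f(\cdot,y_t)$, with $v_s=x_s$ for $s\le0$. For a sequence $z$, write $\|z\|_{\le t}^2=\sum_{s=1}^t\|z_s\|^2$ and $\|z\|=\|z\|_{\le T}$.

The constant $c$, and those hidden in asymptotic notation and in $\lesssim$ and $\asymp$, depend only on $(m,\beta,L)$. They are independent of $n$, $T$ and the schedule. Logarithms are in base two.

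### 3.1 Feedback Delay

A *schedule* is a chain $A_1\subseteq\dots\subseteq A_T$ with $A_t\subseteq\{1,\dots,t\}$. When choosing $x_t$, the agent knows $y_s$ for $s\in A_t$. The rounds in $B_t=\{1,\dots,t\}\setminus A_t$ are *pending*. This is Definition 1 of [1], in which maximum delay $q=T$ allows contexts never to arrive. A schedule is *in order* if every $A_t$ is an initial segment.

For a finite set $B$ of integers, draw an edge of weight $L_i$ from $s-i$ to $s$ whenever both lie in $B$ and $L_i>0$. Let $\Lambda_B$ be the $B\times B$ matrix with this weight in entry $(s,s-i)$ and zeros elsewhere. Put
$$G_B=(I-\Lambda_B)^{-1}=I+\Lambda_B+\Lambda_B^2+\cdots.$$
Entry $(s,s')$ of $G_B$ is the sum, over paths from $s'$ to $s$ in $B$, of the product of their edge weights.

**Definition 1 (Pending gain).** The pending gain is $h=\max_t\|G_{B_t}\|$, in spectral norm. We set $h=1$ if no round is ever pending. Always $h\ge1$.

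### 3.2 Performance Metrics

Before acting in round $t$, the agent sees a prediction $\tilde x_t$. Predictions form an arbitrary sequence, as in Theorem 4.1 of [1]. Fix $(m,\beta,L)$ and a schedule. An *instance* consists of a dimension, initial actions, hitting costs and a map $\delta$ satisfying the assumptions.

**Definition 2 (Robustness and consistency).** An algorithm is *$R$-robust* if it pays at most $R\cdot\mathrm{OPT}$ for all instances and predictions. It is *$C$-consistent* if it pays at most $C\cdot\mathrm{OPT}$ whenever $\mathrm{cost}(\tilde x)=\mathrm{OPT}$. We write $R^\ast$ for the infimum of achievable robustness, and $C^\ast$ for the infimum of consistency over finitely robust algorithms.

**Definition 3 (Competitiveness).** An algorithm is *$(1+\lambda)$-competitive against* an online expert $\pi$ with actions $x^\pi$ if it pays at most $(1+\lambda)\,\mathrm{cost}(x^\pi)$ for all instances and predictions.

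Thus $R^\ast$ is also the optimal competitive ratio without predictions, and $C^\ast\le R^\ast$. We allow algorithms to know the schedule and to randomize, in which case costs are expectations. All our lower bounds use $f(x,y)=\frac\beta2\|x-y\|^2$ and zero initial actions.

## 4 HAL: The Design and Analysis

### 4.1 Hindsight-Audited Online Algorithm

At round $t$, we estimate the whole past by filling in each pending minimizer with $\delta$. For increasing $s\le t$, set
$$\hat v^{\,t}_s=\begin{cases}v_s,& s\in A_t\text{ or }s\le0,\\ \delta(\hat v^{\,t}_{s-p:s-1}),& s\in B_t.\end{cases}\tag{1}$$
The *plug-in expert* plays $x_t^\pi=\hat v_t^{\,t}$.

The estimate $\hat v^{\,t}$ has total squared error $O(h^2)\,\mathrm{OPT}$ over the entire past. The plug-in expert can do much worse, because it chose its earlier actions with less information. HAL exploits this difference. Where RCL reserves against every possible value of a pending context, HAL scores the expert and the predictions against $\hat v^{\,t}$.

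> **Algorithm 1 (HAL).** Input: $\eta\in(0,1]$ and an expert $\pi$. Set $E_0=0$. In round $t$:
>
> 1. Receive the new contexts, $x_t^\pi$ and $\tilde x_t$. Compute $\hat v^{\,t}$ by (1).
> 2. Set $E_t=\max\{E_{t-1},\|x^\pi-\hat v^{\,t}\|_{\le t}^2\}$. Rounds with the same value of $\lfloor\log E_t\rfloor\in\mathbb Z\cup\{-\infty\}$ form an *epoch*.
> 3. Declare that round $t$ *fails* if $\|\tilde x-\hat v^{\,t}\|_{\le t}^2>\eta E_t$.
> 4. Play $x_t^\pi$ if some round of the current epoch, including $t$, has failed. Otherwise play $\tilde x_t$.

Neither HAL nor the plug-in expert needs to know $h$, $T$ or future arrival times.

### 4.2 Analysis

Proofs for this section are in Appendix A.

**Theorem 4.1 (Cost bound).** *For every expert, the actions $x$ of HAL satisfy*
$$\mathrm{cost}(x)\le c\min\Big\{\mathrm{cost}(x^\pi)+h^2\mathrm{OPT},\ \frac{\mathrm{cost}(\tilde x)+h^2\mathrm{OPT}}{\eta}\Big\}.\tag{2}$$
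*With the plug-in expert, they also satisfy*
$$\mathrm{cost}(x)\le(1+c\eta)\,\mathrm{cost}(x^\pi)+c\log(2/\eta)\,h^2\,\mathrm{OPT}.\tag{3}$$

The term $h^2\mathrm{OPT}$ pays for the error in the scores. The next theorem shows that no robust algorithm can avoid a cost of this order. It also limits how much larger the cost without predictions can be.

**Theorem 4.2 (Limits for every schedule).**

*(a) If some round is ever pending, then $C^\ast\ge1+\beta h^2$, even when $\delta$ is restricted to be linear.*

*(b) The plug-in expert has competitive ratio $O(h^3)$.*

The idea behind (b) is that a disturbance of unit cost causes squared error at most $h^2$ in any one round. Since $\|G_{B_t}\|\le h$, its influence must also decay on a time scale of $O(h)$ rounds.

**Corollary 4.3 (Robustness and consistency).** *For every schedule, $C^\ast\asymp h^2$ and*
$$(R^\ast)^{2/3}\lesssim C^\ast\le R^\ast.$$
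*With $\eta=1$ and an expert of ratio $O(R^\ast)$, HAL is $O(R^\ast)$-robust and $O(C^\ast)$-consistent.*

There is no gap between $C^\ast$ and $R^\ast$ in three special cases.

**Proposition 4.4 (When predictions do not help).** *We have $R^\ast\asymp C^\ast\asymp h^2$ if the schedule is in order, if $p=1$, or if instances are restricted to affine $\delta$.*

## 5 Lower-Bound Examples

Proofs for this section are in Appendix B.

### 5.1 Tightness of the Exponent

**Theorem 5.1 (Two delays).** *Let $L=(1,1)$. For infinitely many $q$ there is $\ell=\Theta(\log q)$ with the following property. Delay even contexts by $q$ rounds and odd contexts by $\ell$ rounds. Then, for every $T\ge q$,*
$$h\asymp q,\qquad C^\ast\asymp q^2,\qquad R^\ast\asymp q^3.$$

In the construction, the slowly reported rounds carry a vector that encodes $\Theta(q)$ random bits. The map $\delta$ reads one bit every two rounds and amplifies it for $\ell$ rounds. The agent learns each bit too late to use it, and learns nothing about the next bit. It therefore pays $\Theta(q)$ times for a vector that the offline solution pays to create once. A predicted vector, however, can be tested against each bit as it arrives.

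The only nonlinear part of $\delta$ is the scalar function that reads the bits. By Proposition 4.4, no affine map can have this effect.

The example also shows what is lost by treating all contexts as delayed by $q$. That schedule has $h=2^{\Omega(q)}$, so any expert that ignores early arrivals has an exponential ratio. The plug-in expert has ratio $\Theta(q^3)$.

### 5.2 The Price of Competitiveness Against an Expert

**Theorem 5.2 (No reservation cost suffices).** *There are a fixed profile and a family of schedules with $h\to\infty$ such that:*

*(a) Both $R^\ast$ and the competitive ratio of the plug-in expert are $\Theta(h^3/\log h)$.*

*(b) If $1+\lambda\le h^2/324$, every algorithm that is $(1+\lambda)$-competitive against the plug-in expert has consistency $\Omega(R^\ast)$. The same holds when the expert is iROBD, run with the maximum delay $q=T$.*

Here each bit is attenuated, passed through one round that is eventually reported, and then amplified in rounds that are never reported. The reported value is strong evidence that the predictions are right. It does not rule out that the unreported targets equal the expert's actions. An algorithm that must compete with the expert on that instance has to stay close to it.

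The threshold in (b) has the right order. Since $\mathrm{OPT}\le\mathrm{cost}(x^\pi)$, bound (2) with $\eta=1$ makes HAL $O(h^2)$-competitive against any expert and $O(h^2)$-consistent. For the same reason, an $O(h^2)$-consistent algorithm cannot improve the first bound in (2) to $O(1)\,\mathrm{cost}(x^\pi)+o(h^2)\,\mathrm{OPT}$.

This additive term barely affects robustness. Let $R_\pi$ be the plug-in expert's ratio in either example. Fix $\lambda\in(0,1]$ and take $\eta=\lambda/c$, with $c\ge1$. By Theorem 4.1, HAL is $(1+\lambda+o(1))R_\pi$-robust and $O(h^2/\lambda)$-consistent. On the schedules of Theorem 5.2, it thus keeps RCL's robustness guarantee to first order and improves on RCL's consistency by a factor $\Omega(\lambda h/\log h)$.

## 6 Conclusion

The pending gain determines the optimal consistency of robust algorithms on every arrival schedule. Predictions can lower the optimal competitive ratio to its two-thirds power and no further. On some schedules, any polynomial gain requires giving up exact $(1+\lambda)$-competitiveness against the expert.

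**Limitations and future work.** Our characterization is a worst case over maps $\delta$ with a given profile, and a particular map may behave differently. The examples use dimension growing with $h$, and we do not know the largest gap in fixed dimension. We have not determined $R^\ast$ between $h^2$ and $h^3$ for every individual schedule. Finally, Theorem 5.2 concerns specific experts. An expert that wastes cost on purpose would leave more room for following predictions.

## Appendix A: Proofs for Section 4

Put $w_t=v_t-\delta(v_{t-p:t-1})$, $\omega_t=\|w_t\|$, $W=\sum_t\omega_t^2$ and $F=\sum_tf(v_t,y_t)$. We begin with two lemmas.

**Lemma A.1.** *For every sequence $x$, we have $\|x-v\|^2\le\frac2m\mathrm{cost}(x)$, and the cost of round $t$ is at most*
$$f(v_t,y_t)+\omega_t^2+\Big(\frac\beta2+\alpha^2\Big)\sum_{i=0}^p\|x_{t-i}-v_{t-i}\|^2.\tag{4}$$
*Moreover, $F+W\lesssim\mathrm{OPT}$. Consequently $\mathrm{cost}(x)\lesssim\mathrm{OPT}+\|x-v\|^2$.*

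*Proof.* The first claim follows from strong convexity and non-negativity. Assumption 2 gives
$$\big|\,\|x_t-\delta(x_{t-p:t-1})\|-\omega_t\big|\le\alpha\max_{0\le i\le p}\|x_{t-i}-v_{t-i}\|.$$
Together with smoothness, this proves (4). Applied to an optimal sequence, it gives $W\le\big(4+4\alpha^2(p+1)/m\big)\mathrm{OPT}$. Clearly $F\le\mathrm{OPT}$. Summing (4) proves the last claim. ∎

**Lemma A.2.** *For $s\in B_t$, we have $\|\hat v_s^{\,t}-v_s\|\le(G_{B_t}\omega)_s$, with $\omega$ restricted to $B_t$. Hence $\|\hat v^{\,t}-v\|_{\le t}^2\le h^2W$.*

*Proof.* The errors $\xi_s=\|\hat v_s^{\,t}-v_s\|$, $s\le t$, vanish outside $B_t$. On $B_t$ they satisfy $\xi\le\omega+\Lambda_{B_t}\xi$ entrywise. Iterate this inequality, using that $\Lambda_{B_t}$ is non-negative and nilpotent. ∎

### A.1 Proof of Theorem 4.1

Let $\varepsilon^2=h^2W\lesssim h^2\mathrm{OPT}$ and $X=\|x^\pi-v\|^2\lesssim\mathrm{cost}(x^\pi)$. Lemma A.2 gives $E_T\le2X+2\varepsilon^2$.

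**First bound in (2).** Let $I$ be the set of rounds in which HAL follows the prediction. If $I$ is nonempty, its last round did not fail. Lemma A.2 at that round gives
$$\sum_{s\in I}\|x_s-v_s\|^2\le2\eta E_T+2\varepsilon^2\le4\eta X+6\varepsilon^2.\tag{5}$$
Thus $\|x-v\|^2\le5X+6\varepsilon^2$, and Lemma A.1 applies.

**Second bound in (2).** If HAL never follows the expert, there is nothing to prove. Otherwise let $t$ be the last round in which it does. Some round $s\le t$ of the same epoch failed, so
$$E_t\le2E_s\le\frac2\eta\|\tilde x-\hat v^{\,s}\|_{\le s}^2\le\frac4\eta\big(\|\tilde x-v\|^2+\varepsilon^2\big).$$
Also $\|x^\pi-v\|_{\le t}^2\le2E_t+2\varepsilon^2$. Therefore
$$\|x-v\|^2\le\|\tilde x-v\|^2+\|x^\pi-v\|_{\le t}^2\le\frac{10}\eta\big(\|\tilde x-v\|^2+\varepsilon^2\big),$$
and Lemma A.1 applies again.

**Bound (3).** In a round $t$ with $[t-p,t]\cap I=\emptyset$, HAL pays exactly what the expert pays. Let $I'$ be the set of rounds outside $I$ that are within distance $p$ of $I$. Using (4) on all other rounds, and then (5), gives
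$$\mathrm{cost}(x)\le\mathrm{cost}(x^\pi)+F+W+c(\eta X+\varepsilon^2+Y),\qquad Y=\sum_{s\in I'}\|x_s^\pi-v_s\|^2.$$

For the plug-in expert, each term of $Y$ is at most $\varepsilon^2$ by Lemma A.2. In particular, $Y=0$ if $\varepsilon=0$, so assume $\varepsilon>0$.

The rounds with $E_s\le\varepsilon^2$ form a prefix, on which the expert's total squared error is at most $4\varepsilon^2$. If other rounds exist, they lie in at most
$$2+\log(E_T/\varepsilon^2)\le2+\log(1/\eta)+\eta E_T/\varepsilon^2$$
epochs. The expert rounds of one epoch form an interval, and only its first $p$ and last $p$ rounds can belong to $I'$. Hence
$$Y\le4\varepsilon^2+2p\big((2+\log(1/\eta))\varepsilon^2+\eta E_T\big)\lesssim\log(2/\eta)\,\varepsilon^2+\eta X.$$
This proves (3). ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.3

**Part (a).** Choose $B=B_t$ with $\|G_B\|=h$. Choose a unit vector $a\in\mathbb R^B$ with $\|(I-\Lambda_B)a\|=1/h$, and extend it by zero.

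Work in $\mathbb R^T$. Let $S$ be the shift $Se_s=e_{s+1}$, with $Se_T=0$, and let $\Pi$ project onto the coordinates in $B$. The linear map
$$\delta(x_{s-p:s-1})=\sum_{i=1}^pL_i\,\Pi S^ix_{s-i}$$
satisfies Assumption 2. Take $v_s=a_se_s$. Then $w_s=((I-\Lambda_B)a)_se_s$ for $s\in B$, and $w_s=0$ otherwise. Evaluating the cost of the sequence $\theta v$ gives
$$\mathrm{OPT}\le\min_\theta\Big(\frac\beta2(1-\theta)^2+\frac{\theta^2}{2h^2}\Big)=\frac{\beta}{2(1+\beta h^2)}.$$

Supply an optimal sequence as the predictions. Through round $t$, the agent sees the same data as on the all-zero instance with these predictions. That instance has optimal cost zero, so a finitely robust algorithm plays $x_1=\dots=x_t=0$ almost surely. On $v$ it then pays at least $\beta/2$, which proves (a).

**Part (b).** Set $\gamma=1/(4\alpha ph)$. The plug-in expert has zero error in round $t$ unless $t\in B_t$. Fix such a round, and let $B=B_t$ and $D=\operatorname{diag}(e^{\gamma(s-t)})_{s\in B}$.

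Conjugation by $D$ multiplies each edge of lag $i$ by $e^{\gamma i}$. The edges of that lag form $L_i$ times a partial shift, so
$$\|D\Lambda_BD^{-1}-\Lambda_B\|\le\sum_iL_i(e^{\gamma i}-1)\le2\alpha\gamma p=\frac1{2h}.$$
Since $\|G_B\|\le h$, the Neumann series gives $\|DG_BD^{-1}\|\le2h$. As $D_{tt}=1$, Lemma A.2 yields
$$\|x_t^\pi-v_t\|^2\le\|DG_BD^{-1}D\omega\|^2\le4h^2\sum_{s=1}^te^{-2\gamma(t-s)}\omega_s^2.$$
Sum over $t$ and use $1-e^{-2\gamma}\ge\gamma$ to obtain $\|x^\pi-v\|^2\le16\alpha ph^3W$. Lemma A.1 completes the proof. ∎

**Corollary 4.3.** Part (a) gives $C^\ast\gtrsim h^2$, which is trivial if no round is ever pending. By (b) and (2), HAL with the plug-in expert and $\eta=1$ is finitely robust and $O(h^2)$-consistent. Thus $h^2\asymp C^\ast\le R^\ast\lesssim h^3$. With an expert of ratio $O(R^\ast)$, bound (2) gives consistency $O(h^2)$ and robustness $O(R^\ast+h^2)=O(R^\ast)$. ∎

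### A.3 Proof of Proposition 4.4

The lower bound in Theorem 4.2 uses a linear map. It therefore suffices to prove $R^\ast\lesssim h^2$ in each case.

**In-order schedules and $p=1$.** Define $g_0=1$ and $g_j=\sum_iL_ig_{j-i}$ for $j\ge1$, with $g_j=0$ for $j<0$. Let $k$ be the largest integer such that some $B_t$ contains the $k$ consecutive rounds ending at $t$.

In both cases, a path in $B_t$ ending at $t$ stays within the run of pending rounds ending at $t$. Lemma A.2 and Young's convolution inequality give, for the plug-in expert,
$$\|x^\pi-v\|\le\Sigma\sqrt W,\qquad\Sigma=\sum_{j=0}^{k-1}g_j.$$
We show that $\Sigma\lesssim h$. This is immediate if $L=0$ or $k\le4p$, so assume otherwise.

Some $G_{B_t}$ contains the $k\times k$ Toeplitz matrix $(g_{i-j})$. Testing it on coordinate vectors and on the all-ones vector gives
$$h\ge\max_{j<k}g_j,\qquad h\ge\sum_{j=0}^{k-1}(1-j/k)g_j.$$
Let $\rho>0$ solve $\sum_iL_i\rho^{-i}=1$. Then $g_j\rho^{-j}$ is the probability that a walk from $0$, taking step $i$ with probability $L_i\rho^{-i}$, visits $j$. These numbers are at most one, and their sum over any $p$ consecutive non-negative indices is at least one. There are three cases.

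- If $\rho<1$, then $\Sigma\le1/(1-\rho)$.
- If $\rho=1$, then $\Sigma\le k$ and $h\ge\frac12\lfloor k/(2p)\rfloor$.
- If $\rho>1$, then $\Sigma\le\rho^k/(\rho-1)$ and $h\ge\rho^{k-p}/p$.

In each case $\Sigma\lesssim h$, and Lemma A.1 applies.

**Affine memory.** We use the finite-dimensional form of Arveson's formula [13]. For a block matrix $\Phi=(\Phi_{ij})$, the spectral-norm distance to the block lower-triangular matrices equals $\max_t\|(\Phi_{ij})_{i\le t<j}\|$. Rectangular blocks are covered by padding with zeros.

Let $v^\circ$ be the trajectory with zero switching cost. Then $v-v^\circ=\Phi w$ for a known invertible linear map $\Phi$ on $\mathbb R^{nT}$. Define the decreasing subspaces
$$\mathcal N_0=\mathbb R^{nT},\qquad\mathcal N_t=\{w:(\Phi w)_s=0\text{ for all }s\in A_t\}.$$
For $w\in\mathcal N_t$, the estimate $\hat v^{\,t}$ equals $v^\circ$. Hence $\|\Phi w\|_{\le t}\le h\|w\|$ by Lemma A.2.

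Decompose the domain into $\mathcal N_{t-1}\ominus\mathcal N_t$ for $t=1,\dots,T$, followed by $\mathcal N_T$. Decompose the range by rounds, followed by a zero block. Arveson's formula provides a block lower-triangular $\Psi$ with $\|\Phi-\Psi\|\le h$.

The vector $(\Psi w)_t$ depends only on $w$ modulo $\mathcal N_t$, which the arrived contexts determine. So $x=v^\circ+\Psi w$ is an online algorithm for the given schedule, and $\|x-v\|^2\le h^2W$. Lemma A.1 completes the proof. ∎

## Appendix B: Proofs for Section 5

### B.1 A Common Construction

Suppose that $L_1=L_d=1$ for some $d\ge2$. Fix a positive integer $N$, a nonempty set $K\subseteq\{N+1,\dots,2N\}$, and a finite set $J$ of non-negative integers containing $0$.

Let $a=G_Je_0$, extended by zero outside $J$. Thus $a_0=1$, and $a_j=\sum_iL_ia_{j-i}$ for $j\in J\setminus\{0\}$. Put $j^\ast=\max J$ and $t_k=dk+1$, and assume $t_k+j^\ast\le T$ for all $k\in K$.

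**Code words.** For each $\sigma\in\{0,1\}^K$, choose $u_\sigma\in\mathbb R^N$ of norm at most $2$, with pairwise distances at least $1$. This is possible because the unit balls around a maximal $1$-separated subset cover the ball of radius $2$. By volume, that subset has at least $2^N$ points.

Put $b_{\sigma,k}=(u_\sigma,e_k)\in\mathbb R^N\times\mathbb R^T$. The second component serves as a clock. Let $U$ fix the first component and apply the shift $S$ to the second. Then $\|U\|\le1$ and $Ub_{\sigma,k}=b_{\sigma,k+1}$ for $k<T$.

**The switching cost.** Define the $1$-Lipschitz function
$$\varphi(b)=\max\{0,\,N-\operatorname{dist}(b,\mathcal F)\},\qquad\mathcal F=\{Nb_{\sigma,k}:k\in K,\ \sigma_k=1\}.$$
On $\mathbb R^J$, let $S_ie_j=e_{j+i}$ if $j+i\in J$, and $S_ie_j=0$ otherwise. Actions are pairs $x=(b,z)$ with $b\in\mathbb R^{N+T}$ and $z\in\mathbb R^J$. Set
$$\delta(x_{t-p:t-1})=\Big(Ub_{t-d},\ \ \varphi(b_{t-1})e_0+\sum_{i=1}^pL_iS_iz_{t-i}\Big).\tag{6}$$

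We check Assumption 2. Changing $x_{t-1}$ by $(\Delta b,\Delta z)$ changes $\delta$ by a vector of squared norm at most $\|\Delta b\|^2+\|\Delta z\|^2$, since $e_0$ is orthogonal to the range of $S_1$. Changing $x_{t-d}$ changes it by $(U\Delta b,S_d\Delta z)$. Any other lag $i$ contributes $(0,L_iS_i\Delta z)$. Also $\varphi(0)=0$, so $\delta(0)=0$.

**The instances.** Define the contexts $v_t^\sigma=(b_t,z_t)$ by
$$b_t=\begin{cases}\min\{k,N\}\,b_{\sigma,k},&t=dk,\\0,&d\nmid t,\end{cases}\qquad z_t=N\sum_{k\in K:\ t-t_k\in J}\sigma_k\,a_{t-t_k}\,e_{t-t_k}.$$

**Lemma B.1.** *Every instance $v^\sigma$ has $\mathrm{OPT}\le5N/2$. Suppose further that, for each $k\in K$, the set $B_{t_k+j^\ast}$ contains $t_k+J$ and all positive multiples of $d$ up to $t_k+j^\ast$. Then*
$$R^\ast\ge\frac{\beta}{20}\,|K|\,N\,a_{j^\ast}^2.$$

*Proof.* Consider a point $Nb_{\sigma',k}\in\mathcal F$. If $t\ne dk$, the $k$th clock coordinate puts it at distance at least $N$ from $b_t$. If $t=dk$, the distance is $N\|u_\sigma-u_{\sigma'}\|$, which is zero if $\sigma'=\sigma$ and at least $N$ otherwise. Therefore $\varphi(b_t)=N\sigma_k$ when $t=dk$ with $k\in K$, and $\varphi(b_t)=0$ in all other rounds.

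Together with the recursion for $a$, this shows that $z_t$ follows (6) exactly. The first component also follows (6), except in rounds $dk$ with $1\le k\le N$, where its residual is $b_{\sigma,k}$. Since $\|b_{\sigma,k}\|^2\le5$, playing $v^\sigma$ costs at most $5N/2$.

Now draw $\sigma$ uniformly and set all predictions to zero. Every context received by round $t_k+j^\ast$ has $b=0$, and its $z$-component does not involve $\sigma_k$. The action in that round is therefore independent of $\sigma_k$.

Coordinate $j^\ast$ of that round's $z$-component is $Na_{j^\ast}\sigma_k$, which has variance $N^2a_{j^\ast}^2/4$. Summing over $k$, the expected cost is at least $\beta|K|N^2a_{j^\ast}^2/8$. Divide by $5N/2$. ∎

### B.2 Proof of Theorem 5.1

Take $d=2$ and $J=\{0,\dots,\ell-1\}$ with $\ell\ge3$. The $a_j$ are the Fibonacci numbers $1,1,2,3,\dots$. Set
$$N=a_{\ell-1}^2,\qquad K=\{N+1,\dots,2N\},\qquad q=4N+\ell\le5N.$$
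Then $\ell=\Theta(\log q)$ and $t_k+j^\ast\le q$. By round $t_k+j^\ast$, no even context has arrived, and none of the latest $\ell$ contexts has arrived. Lemma B.1 gives $R^\ast\ge\beta N^3/20$.

It remains to bound $h$. Write $B_t=V\cup Z$, where $Z$ consists of the rounds in $(t-\ell,t]$ and $V$ of the earlier pending rounds. The latter are consecutive even numbers. In block form,
$$G_{B_t}=\begin{pmatrix}G_V&0\\G_Z\Lambda_{ZV}G_V&G_Z\end{pmatrix},$$
where $\Lambda_{ZV}$ records the edges from $V$ to $Z$.

The matrix $G_V$ is the lower-triangular matrix of ones, of size at most $q$, so $\|G_V\|\le q$. Also $\|G_Z\|\le\sum_{j<\ell}a_j\le3\sqrt N$. Only the last round of $V$ has edges into $Z$, and it has at most two. Hence $\|\Lambda_{ZV}G_V\|\le\sqrt{2q}$, and
$$h\le q+3\sqrt N+3\sqrt{2Nq}\le18N.$$

By Theorem 4.2(b), $N^3\lesssim R^\ast\lesssim h^3\lesssim N^3$. Thus $h\asymp q$ and $R^\ast\asymp q^3$. Corollary 4.3 gives $C^\ast\asymp q^2$. ∎

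### B.3 Proof of Theorem 5.2

**The schedule.** Take $p=20$, $d=12$ and
$$L_1=L_{12}=1,\qquad L_{16}=\tfrac12,\qquad L_{20}=4,$$
with all other $L_i$ zero. For $r\ge2$, set $N=4^r$ and $T=36N$. Let $K$ consist of the multiples of $3r+3$ in $(N,2N]$, so that $|K|\asymp N/\log N$. Let
$$J=\{0,1\}\cup\{1+16i:1\le i\le r\}\cup\{1+16r+20i:1\le i\le r\}.$$
The graph on $J$ is a path with one edge of weight $1$, then $r$ edges of weight $\frac12$, then $r$ edges of weight $4$. With $j^\circ=1+16r$ and $j^\ast=1+36r$, geometric sums give
$$a_{j^\circ}=N^{-1/2},\quad a_{j^\ast}=N^{1/2},\quad\sum_{j\le j^\circ}a_j^2\le3,\quad\sum_{j\in J}a_j^2\le2N,\quad\sum_{j\in J}a_j^{-2}\le2N.$$

Call the $3N$ positive multiples of $12$ up to $T$ the *spine*. For $k\in K$, call $t_k+J$ a *branch* and $t_k+j^\circ$ its *link*. Let $\mathcal T$ be the union of the spine and the branches.

Different branches are at least $35$ rounds apart, so no edge joins them. Modulo $4$, spine rounds equal $0$, each $t_k$ equals $1$, and all other branch rounds equal $2$. The only edges between the spine and the branches are therefore $12k\to t_k$. Thus $\mathcal T$ is a tree directed away from round $12$.

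Contexts outside $\mathcal T$ arrive immediately. The link of branch $k$ arrives in round $t_k+j^\ast+1$. All other contexts in $\mathcal T$ never arrive.

**The pending gain.** Split $G_{B_t}$ into three parts.

- The spine-to-spine part has entries at most one, and hence norm at most $3N$.
- The branch-to-branch part is block diagonal. Each block is entrywise dominated by $G_J$, whose nonzero entries are $a_j/a_{j'}$. The Frobenius norm of $G_J$ is at most $2N$, so this part has norm at most $2N$.
- In the spine-to-branch part, each entry in row $t_k+j$ is at most $a_j$. For $j\ge j^\circ$, it can be nonzero only if the link is pending. At most one link is pending at any time. The squared Frobenius norm is thus at most $3N(3|K|+2N)\le15N^2$.

It follows that $h\le9N$. At round $t_k+j^\ast$, the path from the link to the end of its branch is pending and has weight $N$. Hence $N\le h\le9N$.

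**Part (a).** Lemma B.1 applies and gives $R^\ast\ge\beta|K|N^2/20$.

For the upper bound, split $G_{\mathcal T}$ in the same way. Its third part has squared Frobenius norm at most $3N\cdot|K|\cdot2N$, so $\|G_{\mathcal T}\|^2\lesssim|K|N^2$. Since $B_t\subseteq\mathcal T$, Lemma A.2 bounds the plug-in expert's error by $(G_{\mathcal T}\omega)_t$ for $t\in\mathcal T$. Its error is zero elsewhere. By Lemma A.1, its ratio is $O(|K|N^2)$. Finally, $|K|N^2\asymp h^3/\log h$.

**Part (b).** Let $v=v^\sigma$ with $\sigma=(1,\dots,1)$. Let $v'$ agree with $v$ at the links and vanish elsewhere. Both vanish outside $\mathcal T$, so they deliver the same contexts throughout.

The plug-in expert plays zero in every round of both instances. This is clear outside $\mathcal T$. For $t\in\mathcal T$, round $t$ and all its ancestors are pending at time $t$. At each of these rounds, every input on which (6) depends comes from the parent or from a round outside $\mathcal T$, where the value is zero. Induction from the root gives $\hat v_t^{\,t}=0$.

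With delay $T$, iROBD uses no context and follows the orbit of $\delta$ from zero, so it also plays zero. Either expert therefore pays
$$\frac\beta2|K|(Na_{j^\circ})^2=\frac\beta2|K|N$$
on $v'$.

Give both instances the same predictions, namely an optimal sequence for $v$. The algorithm's actions then have the same law on both. The instance $v'$ vanishes at the ends of the branches, so $(1+\lambda)$-competitiveness on $v'$ implies
$$\mathbb E\sum_{k\in K}\|x_{t_k+j^\ast}\|^2\le(1+\lambda)|K|N\le\tfrac14|K|N^3,$$
where we used $1+\lambda\le h^2/324\le N^2/4$.

On the other hand, $\sum_k\|v_{t_k+j^\ast}\|^2=|K|N^3$. By the triangle inequality in $L^2$, the expected cost on $v$ is at least $\beta|K|N^3/8$. Since $\mathrm{OPT}\le5N/2$ on $v$, the consistency is at least $\beta|K|N^2/20=\Omega(R^\ast)$. ∎
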